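# When Does BIC Find the Number of States of a Gaussian Hidden Markov Model? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian hidden Markov model (HMM) with state-dependent covariances has an unbounded likelihood. Its number of states is nevertheless routinely chosen by the Bayesian information criterion (BIC), evaluated at the highest local maximum that can be found. We determine exactly when BIC at the highest local maximum is consistent, with no constraint on the fitted means, covariances or transition probabilities. For observations in $\mathbb R^d$, each surplus state raises the highest local maximum of the log-likelihood by $d(d+1)\log n+O_P(\log\log n)$. BIC is consistent if and only if the true number of states exceeds $d(3d+1)/4$. Below this threshold it selects an order set by the dimension: in dimension three, every true order up to eight is eventually reported as eight. On univariate white noise it selects two states with limiting probability $1-\exp\{-(8/(\pi e^3))^{1/2}\}\approx0.30$. The proof rests on a filter stability bound that is uniform over all Gaussian HMMs of a given size.

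## 1 Introduction

Hidden Markov models describe a time series as noisy measurements of a finite Markov chain. The number of states is often the quantity of scientific interest, such as the number of conformations of a molecule. The usual way to choose it is to run the EM algorithm from many starting points for each candidate order, keep the best nondegenerate solution, and compare the orders by BIC.

Chen, Fuh and Kao (2024) propose the marginal likelihood as a replacement. They point out that the usual procedure has no justification for Gaussian emissions with unequal variances, where the likelihood is unbounded. They do not decide whether the procedure is right or wrong. This paper decides that question for the procedure in which the search over local maxima is complete.

### 1.1 Model and Notation

Let $\Theta$ be the set of pairs $\theta=(m,\Sigma)$ with $m\in\mathbb R^d$ and $\Sigma$ positive definite, and let $f_\theta$ be the Gaussian density. A $K$-state HMM has parameter $\phi=(\nu,Q,\theta_1,\dots,\theta_K)$, where $Q=(q_{kl})$ is any stochastic matrix and $\nu$ is the law of $X_0$. Its log-likelihood is

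$$\ell(\phi)=\log\sum_{x_0,\dots,x_n}\nu_{x_0}\prod_{t=1}^n q_{x_{t-1}x_t}f_{\theta_{x_t}}(Y_t).$$

The parameter space is denoted by $\Phi_K$. The initial law may be free, fixed to be uniform, or required to satisfy $\nu Q=\nu$. The results hold under each convention.

The data come from a stationary HMM with $K^*$ states, parameter $\phi^*$ and law $P^*$. We write $\ell^*=\ell(\phi^*)$.

### 1.2 Brief Literature Review

Day (1969) observed that the likelihood of a normal mixture has spurious local maxima, produced by a few observations that nearly lie in a hyperplane. McLachlan and Peel (2000) discuss them at length, and Kim and Seo (2014) study their effect on order selection. A consistent local maximum exists (Kiefer, 1978). Constraints or penalties restore the consistency of the global maximum (Hathaway, 1985; Tanaka and Takemura, 2006; Chen and Tan, 2009). For mixtures with regular, compactly parametrized components, penalized likelihood order selection is well understood (Keribin, 2000; Gassiat and van Handel, 2013).

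For HMMs, the likelihood ratio diverges even with a compact emission family (Gassiat and Keribin, 2000). Consistency has been proved for penalties heavier than BIC (Gassiat and Boucheron, 2003; Chambaz et al., 2009). Gassiat and Rousseau (2014) record the consistency of BIC as open and construct a Bayesian estimator.

The BIC theorems of Yonekura et al. (2021) and Fuh and Pang (2026) concern regular nested models on compact parameter spaces, and so do not cover surplus states. Khalil and Leung (2026) discuss the continuing difficulty of overfitted Gaussian HMMs.

### 1.3 Two Obstacles in Gaussian Hidden Markov Models

The first obstacle is that a covariance matrix can degenerate. The second is that the fitted chain can mix arbitrarily slowly, possibly on several time scales at once.

The obstacles cannot be treated separately. A state with a very narrow emission density can act as a switch, which moves the fitted chain between two groups of states when one particular value is observed. The standard filter stability bounds then give nothing, and the log-likelihood is not known to be a sum of local terms. A bound that merely counts parameters costs order $K^2\log n$, which is the size of the BIC penalty itself.

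### 1.4 Outline

Section 2 defines the estimator. Section 3 states the results and explains the proof in a special case, and Section 4 concludes. Appendix A deduces the theorems from five lemmas, which are proved in Appendices B–D.

### 1.5 Contributions

1. We find the height of the highest local maximum for every dimension and every fitted order $K\ge K^*$.
2. We obtain a necessary and sufficient condition for the consistency of BIC, and identify what BIC selects when the condition fails.
3. We prove a uniform forgetting bound (Lemma 6). It implies that the transition parameters contribute only $O(\log\log n)$ to our likelihood bound, even when emissions degenerate.

## 2 Model Selection via the Highest Local Maximum

Define

$$\hat\ell_K=\sup\{\ell(\phi):\phi\text{ is a local maximum of }\ell\text{ on }\Phi_K\},$$

with $\sup\emptyset=-\infty$. Let $\Delta_K=K(K-1)+Kd(d+3)/2$ be the number of transition and emission parameters. For a fixed bound $\overline K>K^*$, put

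$$\hat K_n=\operatorname*{arg\,min}_{1\le K\le\overline K}\{-2\hat\ell_K+\Delta_K\log n\}.$$

This is the criterion that Chen, Fuh and Kao approximate with 50 runs of EM. A fixed number of runs may miss the highest local maximum. Our results concern the target of that search.

## 3 Theoretical Study of the BIC Estimator

### 3.1 Height of the Highest Local Maximum and the Consistency Threshold

We assume two conditions, both on the true parameter.

1) All entries of $Q^*$ are positive.
2) The parameters $\theta_1^*,\dots,\theta_{K^*}^*$ are distinct.

**Theorem 1.** *Assume 1) and 2), and fix $K$.*

*(a) If $K<K^*$, then $(\hat\ell_K-\ell^*)/\log n\to-\infty$ in probability.*

*(b) If $K\ge K^*$, there is a constant $C$ such that, with probability tending to one,*

$$\big|\hat\ell_K-\ell^*-(K-K^*)\,d(d+1)\log n\big|\le C\log\log n .$$

*(c) If $K=K^*$, a highest local maximum exists with probability tending to one. Its transition and emission parameters are consistent up to relabelling.*

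**Theorem 2.** *Assume 1) and 2), and put $\kappa_d=d(3d+1)/4$.*

*(a) $\hat K_n\to K^*$ in probability if and only if $K^*>\kappa_d$.*

*(b) If $\kappa_d$ is not an integer, then $\hat K_n\to\min\{\overline K,\max(K^*,\lceil\kappa_d\rceil)\}$ in probability. If $\kappa_d$ is an integer and $K^*\le\kappa_d<\overline K$, then $P^*(\hat K_n\in\{\kappa_d,\kappa_d+1\})\to1$.*

*(c) If $d=K^*=1$, then $P^*(\hat K_n=2)\to1-\exp\{-(8/(\pi e^3))^{1/2}\}$.*

| Dimension $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Smallest $K^*$ for which BIC is consistent | 2 | 4 | 8 | 14 | 21 | 29 |

**Remark 1.** The proof settles every criterion $-2\hat\ell_K+a_K\log n$ with fixed constants $a_K$. It is consistent if and only if $a_K-a_{K^*}>2d(d+1)(K-K^*)$ for all $K^*<K\le\overline K$. In particular, adding $2d(d+1)K\log n$ to BIC gives consistency in all cases. Counting the initial law as $K-1$ further parameters lowers the threshold to $\kappa_d-1/2$.

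**Remark 2.** The upper bounds use only the likelihood equations for the emission parameters. They therefore hold at every fixed point of EM.

### 3.2 Illustration of the Proof Strategy

Take $d=K^*=1$ and $K=2$. The two closest observations are about $n^{-2}$ apart. A state fitted to them has density of order $n^2$ at each, and each entry into that state costs a factor $1/n$. The likelihood therefore gains a factor of order $n^2$. This equals the extra BIC penalty, which is why white noise is a borderline case.

In dimension $d$, the flattest simplex spanned by $d+1$ observations has volume of order $n^{-(d+1)}$. The gain is $(n^{d+1}/n)^{d+1}=n^{d(d+1)}$.

The main task is to show that no local maximum does better. There are three steps.

(i) The likelihood equations force $(\det\Sigma)^{1/2}\ge v=n^{-(d+1)}$, up to logarithms, for every state that matters.

(ii) Up to logarithms, these Gaussians can be divided into $v^{-d}$ cells, in each of which they have comparable position and shape.

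(iii) Fix a cell for each state and let $Q$ be arbitrary. As a function of the parameter, the likelihood ratio is then very close to a deterministic linear space of dimension $(\log n)^{O(1)}$. Its supremum is thus controlled by its values at $(\log n)^{O(1)}$ deterministic parameters, and each value has mean one.

Step (iii) is proved by induction over subsets of states. Over a short time interval, a path splits into few pieces, each of which avoids some state. Over a long interval, the filter forgets its initial condition and the matrix product reduces to a scalar product.

### 3.3 Connections with Mixture Models

For independent data, the proof of Theorem 1 also applies when all rows of $Q$ are required to be equal. The gain per surplus state is unchanged, so the additional freedom of a Markov chain contributes nothing at order $\log n$.

The penalties differ, however. On the log-likelihood scale, a mixture pays $\frac14(d+1)(d+2)\log n$ per component, which is always less than the gain. An HMM pays $\{K+d(d+3)/4\}\log n$ for its $(K+1)$st state, which eventually exceeds the gain. The threshold in Theorem 2 is therefore particular to HMMs.

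## 4 Conclusions

The doubt raised by Chen, Fuh and Kao has a precise answer. For univariate data with at least two true states, BIC at the highest local maximum is consistent despite the unbounded likelihood. For multivariate data with few states it is inconsistent, and a complete search over local maxima is exactly what exposes the failure. We have not treated an upper bound $\overline K$ that grows with $n$, or the probability that a given initialization of EM finds the highest local maximum.

## Appendix A. Proofs of the Theorems

### A.1 Preliminaries

Write $\Lambda=\log n$ and $\mathrm{LR}(\phi)=e^{\ell(\phi)-\ell^*}$. Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the fitted parameter. The matrix norm $\|\cdot\|$ is the largest absolute row sum.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the indices involved. Polynomially many such events hold simultaneously w.o.p. In the proofs of Lemmas 1–5, pathwise bounds are stated on the event $\max_t|Y_t|\le\Lambda$, which holds w.o.p.

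Let $\mathcal F_s=\sigma(Y_{1:s})$, and let $\xi_s$ be the true conditional law of $X_s$ given $\mathcal F_s$. Let $p^*_\xi$ be the density of the observations under the true model started from $\xi$. With $\chi=1/\min q^*_{kl}$, blocks of any length satisfy

$$p^*_\xi\le\chi\,p^*_{\xi'}\qquad\text{for all }\xi,\xi'.\tag{1}$$

The *weight* of a fitted path $x_s,\dots,x_t$ is

$$\prod_{u=s+1}^t q_{x_{u-1}x_u}f_{\theta_{x_u}}(Y_u)\Big/p^*_{\xi_s}(Y_{s+1:t}).$$

Let $M_{s,t}(a,b)$ be the total weight of paths from $a$ to $b$. Then $M_{s,u}=M_{s,t}M_{t,u}$ and $\mathrm{LR}(\phi)=\nu M_{0,n}\mathbf 1$. For any set of paths that start from a given state at time $s$,

$$E^*[\text{weight of the set}\mid\mathcal F_s]=\text{probability of the set under }Q.\tag{2}$$

For $D\ge0$, define

$$\Theta(D)=\{(m,\Sigma):|m|\le\Lambda,\ \Sigma\preceq\Lambda^2I,\ (\det\Sigma)^{1/2}\ge e^{-D}\}.$$

**Nets.** Let $D\ge\Lambda$, and consider any set of parameters with emissions in $\Theta(D)$. Round the entries of $Q$ up to multiples of $1/(Kn)$ and renormalize the rows. The result $Q'$ satisfies $q_{kl}\le(1+1/n)q'_{kl}$ and $|q_{kl}-q'_{kl}|\le2/n$.

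For $|y|\le\Lambda$, the function $\log f_\theta(y)$ is $e^{CD}$-Lipschitz on $\Theta(D)$. Group the parameters by $Q'$ and by a grid of mesh $e^{-C'D}$ for the emissions. From each group, keep $Q'$ and the emissions of one member.

This gives a *net* of at most $e^{CD}$ points. For each original parameter, all path weights are at most $e^2$ times those at one net point. By (2), Markov's inequality and a union bound over integers $D$, with probability tending to one,

$$\|M_{s,t}\|\le e^{CD}\quad\text{for all }s\le t\le n,\ D\ge\Lambda,\text{ and }\phi\text{ with emissions in }\Theta(D).\tag{3}$$

**Flat simplices.** For a set $I$ of $d+1$ times, let $\delta(I)$ be the absolute determinant of the vectors $(1,Y_t)$, $t\in I$. Let $\hat\theta_I$ be the Gaussian maximum likelihood estimate from these observations.

Every true emission density is bounded by a multiple of one Gaussian density. For independent Gaussian points, $\delta(I)$ is a multiple of a product of independent chi variables with $1,\dots,d$ degrees of freedom. Hence $P^*(\delta(I)\le\varepsilon)\le C\varepsilon$. With probability tending to one, therefore,

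$$\min_I\delta(I)\ge n^{-(d+1)}/\Lambda.\tag{4}$$

Given a constant $B$, call disjoint sets $I_1,\dots,I_r$ of $d+1$ times *admissible* if:

- the times lie in $[2,n-1]$, no two are adjacent, and $|Y_t|\le B$ at each of them;
- $\delta(I_j)\le\Lambda n^{-(d+1)}$ for every $j$;
- every $Y_t$ with $t\notin I_j$ has Mahalanobis distance at least $n^{1/3}$ under $\hat\theta_{I_j}$.

### A.2 Key Lemmas

Fix $\theta^\circ\in\Theta$ different from all $\theta_k^*$. Let $\rho<1/(2\chi)$ be so small that the closed balls $\mathcal B_k$ of radius $2\rho$ around the $\theta_k^*$ are disjoint subsets of $\Theta\setminus\{\theta^\circ\}$. In Lemmas 1–3, $A\ge1$ is any fixed number.

**Lemma 1.** *With probability tending to one, the following holds for every $\phi$ with emissions in $\Theta(A\Lambda)$ and $\mathrm{LR}(\phi)\ge n^{-A}$. We have $K\ge K^*$ and, after relabelling, $|\theta_k-\theta_k^*|<\rho$ for $k\le K^*$. If all other states have $\det\Sigma\le1/n$, then also $|q_{kl}-q^*_{kl}|<\rho$ for $k,l\le K^*$.*

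**Lemma 2.** *Let $\overline D=(d+1)\Lambda+(2d+4)\log\Lambda$. With probability tending to one, every local maximum with $\mathrm{LR}\ge n^{-A}$ can be changed into a parameter with emissions in $\Theta(\overline D)$ by replacing some $\theta_k$ with $\theta^\circ$. The change loses at most half of the likelihood.*

**Lemma 3.** *Let $0\le D_1,\dots,D_K\le A\Lambda$ be deterministic. There is a random variable $U\ge0$ with*

$$E^*U\le\Lambda^Ce^{d(D_1+\dots+D_K)}$$

*such that, w.o.p., $\mathrm{LR}(\phi)\le U$ for all $\nu$, all $Q$ and all $\theta_k\in\Theta(D_k)$.*

Let $\mathcal U_I$ be the set of $\theta$ at which $\prod_{t\in I}f_\theta(Y_t)$ is at least one tenth of its maximum. For admissible $I_1,\dots,I_r$, let $\mathcal R\subset\Phi_{K^*+r}$ be defined by $\theta_k\in\mathcal B_k$ for $k\le K^*$ and $\theta_{K^*+j}\in\mathcal U_{I_j}$ for $j\le r$.

**Lemma 4.** *With probability tending to one, $\hat\ell_{K^*}$ is attained and is at least $\ell^*$. Moreover, for every admissible family, each maximizer of $\ell$ on $\mathcal R$ is a local maximum on $\Phi_{K^*+r}$, and*

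$$\max_{\mathcal R}\ell\ge\hat\ell_{K^*}-(d+1)\sum_{j=1}^r\log\{n\delta(I_j)\}-C.\tag{5}$$

**Lemma 5.** *For a suitable $B$ and every fixed $r$, an admissible family exists with probability tending to one. For every fixed $x>0$, one with all $\delta(I_j)\le xn^{-(d+1)}$ exists with probability bounded away from zero as $n\to\infty$.*

### A.3 Proof of Theorem 1

If $K<K^*$, Lemmas 1 and 2 exclude a local maximum with $\mathrm{LR}\ge n^{-A}$, for every $A$. This proves (a).

Let $K\ge K^*$, and take a local maximum with $\mathrm{LR}\ge1$. After the replacement of Lemma 2, Lemma 1 places $K^*$ of its emissions in the balls $\mathcal B_k$. Apply Lemma 3 with $D_k=C$ for these states and $D_k=\overline D$ for the others. Markov's inequality gives the upper bound in (b). The lower bound follows from Lemmas 4 and 5.

If $K=K^*$, no emission can have been replaced, because $\theta^\circ$ lies outside the balls. Since $\rho$ is arbitrarily small, Lemmas 1 and 4 give (c). ∎

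### A.4 Proof of Theorem 2

Orders below $K^*$ are excluded by Theorem 1(a). For $K\ge K^*$, Theorem 1(b) gives

$$\hat\ell_{K+1}-\hat\ell_K-\tfrac12(\Delta_{K+1}-\Delta_K)\Lambda=(\kappa_d-K)\Lambda+O_P(\log\Lambda).$$

This proves (b), and it proves (a) unless $K^*=\kappa_d$. In that case, (5) and Lemma 5 show that the left side at $K=K^*$ is at least $(d+1)\log(1/x)-C$ with probability bounded away from zero. This is positive for small $x$, so BIC is inconsistent.

For (c), let $f^*$ and $F^*$ be the true density and distribution function. The scaled smallest spacing

$$S_n=n^2\min_{s\ne t}|F^*(Y_s)-F^*(Y_t)|$$

converges in law to a standard exponential variable. Since $\Delta_2-\Delta_1=4$, it suffices to prove

$$e^{\hat\ell_2-\hat\ell_1}=(1+o_P(1))\frac{8}{\pi e^3}\frac{n^2}{S_n^2}.\tag{6}$$

We use three elementary facts.

- The maximum of $q^2(1-q)^{n-O(1)}$ is asymptotic to $4/(e^2n^2)$, and $q=2/n$ attains this asymptotically.
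- The maximum of $f_\theta(Y_s)f_\theta(Y_t)$ is $2/(\pi e|Y_s-Y_t|^2)$.
- Deleting a set $I$ of at most two observations changes the maximal one-state likelihood to $(1+o_P(1))e^{\hat\ell_1}/\prod_{t\in I}f^*(Y_t)$, uniformly in $I$. This follows from the formula for the sample variance and $\max|Y_t|\le\Lambda$.

*Lower bound.* The pair attaining $S_n$ has uniformly distributed times and a tight location. The probability that three observations have gaps at most $\Lambda n^{-2}$ and $n^{-3/2}$ is $O(\Lambda n^{-1/2})$. So this pair is admissible with probability arbitrarily close to one when $B$ is large. Lemma 4, with both rows of $Q$ equal to $(1-2/n,2/n)$, gives the lower bound in (6).

*Upper bound.* Take a local maximum with $\mathrm{LR}\ge n^{1.9}$. By Lemmas 1–3, one state is near the truth, and the other has standard deviation between $n^{-2}\Lambda^{-C}$ and $n^{-1.8}$. Call the latter state 2.

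By (3), paths that visit state 2 when $|Y_t-m_2|>n^{-1.7}$ have weight at most $e^{-n^c}$. At least two observations lie within $n^{-1.7}$ of $m_2$. Otherwise (7) below makes the posterior mass of state 2 negligible, which forces $\mathrm{LR}=O_P(1)$.

By a union bound, with probability tending to one there are then exactly two such observations, at nonadjacent times different from 1. Since $S_n\ge1/\Lambda$ with probability tending to one, $f^*\ge n^{-0.3}/(C\Lambda)$ at both. Paths that visit state 2 at most once thus contribute at most $n^{1.3}\Lambda^C$ to $\mathrm{LR}$, which is negligible. The three facts bound the one remaining path and give (6). ∎

## Appendix B. Proofs of Lemmas 1, 2, 4 and 5

**Proof of Lemma 1.** Let $g_1,g_2,\dots$ be bounded continuous functions that determine weak convergence on $\mathbb R^{2d}$. We claim that, for some $J$ and all large $n$, no parameter violating the conclusion admits a probability array $(\gamma_{kl})$ with

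$$\Big|\gamma_{kl}-q_{kl}\sum_j\gamma_{kj}\Big|\le\frac2J,\qquad\Big|\sum_{k,l}\gamma_{kl}\int g_u\,(f_{\theta_k}\otimes f_{\theta_l})-E^*g_u(Y_1,Y_2)\Big|\le\frac2J\quad(u\le J).$$

Otherwise, along a sequence with $J,n\to\infty$, these mixtures converge weakly to the true law of $(Y_1,Y_2)$. Pass to a subsequence on which the weights converge. Components of positive limiting weight are tight, so we may assume that they converge to Gaussian laws. The limits are nondegenerate because the true law has a density.

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). So each $\theta_k^*$ is the limit of a fitted emission parameter. If the other states degenerate, then also $\gamma_{kl}\to P^*(X_1=k,X_2=l)$ for $k,l\le K^*$, and hence $q_{kl}\to q^*_{kl}$. This proves the claim.

Let $\mathcal E$ be the event that the empirical means of $g_u(Y_t,Y_{t+1})$, $u\le J$, are within $1/J$ of their true expectations. Then $P^*(\mathcal E)\to1$.

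Take a net of the violating parameters, and let $\gamma$ be the empirical transition frequencies of the hidden path. The claim and the Azuma–Hoeffding inequality show that $\mathcal E$ has probability at most $Ce^{-cn}$ under each net point, from any initial state. Thus $E^*[\|M_{0,n}\|1_{\mathcal E}]\le Ce^{-cn}$. A union bound over the $n^C$ net points finishes the proof. ∎

**Proof of Lemma 2.** Let $w_{tk}$ be the fitted posterior probability of $X_t=k$, and put $n_k=\sum_{t=1}^nw_{tk}$. Emissions with $n_k=0$ can be replaced without loss.

For the other states, the likelihood equations say that $m_k$ and $\Sigma_k$ are the weighted mean and covariance of the data. Hence $|m_k|\le\Lambda$ and $\Sigma_k\preceq\Lambda^2I$. Moreover, the vectors $z_t=(1,\Sigma_k^{-1/2}(Y_t-m_k))$ satisfy $\sum_tw_{tk}z_tz_t^\top=n_kI$.

Let $I$ be any set of at most $d$ times. Testing this identity on a unit vector orthogonal to the $z_t$, $t\in I$, gives

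$$n_k\le\sum_{t\notin I}w_{tk}|z_t|^2.\tag{7}$$

Put $D_k=-\frac12\log\det\Sigma_k$. Label the states with $D_k>\overline D$ so that $D_1\ge D_2\ge\cdots$. For each of them, $|z_t|^2\le e^{3D_k}$ for all $t$.

At most $d$ times satisfy $|z_t|\le D_k^2$. Indeed, $d+1$ such times would have $\delta(I)\le e^{-D_k}D_k^{2d+2}$, contrary to (4).

At any other time, split $w_{tk}$ according to whether the path visits one of the states $1,\dots,k-1$. For paths that do not, apply (3) with $D=D_k$ before and after time $t$. The true predictive density at $Y_t$ is at least $e^{-C\Lambda^2}$, so

$$w_{tk}\le\sum_{l<k}n_l+n^Ae^{CD_k+C\Lambda^2-D_k^4/2}\le\sum_{l<k}n_l+e^{-D_k^3}.$$

By (7), $n_k\le e^{4D_k}(\sum_{l<k}n_l+e^{-D_k^3})$. Induction gives $n_k\le\exp(-D_k^3+5kD_k)$. Paths through these states therefore have posterior probability $o(1)$, and their emissions can be replaced. ∎

**Proof of Lemma 4.** First let $r=0$. A maximizer on the compact set $\mathcal R$ has $\mathrm{LR}\ge1$. By Lemma 1 its emissions are interior to the balls, so it is a local maximum. By Lemmas 1 and 2, every local maximum with $\mathrm{LR}\ge1$ lies in $\mathcal R$ after relabelling. Thus $\hat\ell_{K^*}$ is attained, at a parameter whose transition probabilities exceed $c$.

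Now let $r\ge1$, and call the first $K^*$ states *main states*. Each $\mathcal U_I$ is the image of one fixed compact subset of $\Theta$ under an affine change of the observations. Hence $\mathcal R$ is compact, and by (4) its emissions lie in $\Theta(C\Lambda)$. For $\theta\in\mathcal U_{I_j}$,

$$f_\theta(Y_t)\ge c/\delta(I_j)\quad(t\in I_j),\qquad f_\theta(Y_t)\le e^{-cn^{2/3}}\quad(t\notin I_j).\tag{8}$$

Extend the $K^*$-state maximizer as follows. Multiply its rows by $1-r/n$, and enter each new state with probability $1/n$. Give state $K^*+j$ the emission $\hat\theta_{I_j}$ and the same row as state 1.

Change each old path to state $K^*+j$ at the times in $I_j$. This map has fibres of bounded size, and it multiplies weights by at least $c\prod_j\{n\delta(I_j)\}^{-(d+1)}$. The initial law costs only a constant, since all transitions into main states exceed $c$. This proves (5).

Let $\phi$ be a maximizer on $\mathcal R$. By Lemma 1, its main emissions are interior to their balls, and the transitions between main states exceed $c$. By (3) and (8), paths that visit some state $K^*+j$ at a positive time outside $I_j$ have posterior probability $o(1)$.

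Among the other paths, consider those that miss state $K^*+j$ at some time in $I_j$. Form a parameter in $\mathcal R$ by averaging each new state's row with row 1, and then mixing every row with the uniform law in proportion $1/n$. These paths make boundedly many visits to new states, so their weights lose at most a constant factor.

Correcting the first missed visit then multiplies the weight by at least $c/\{n\delta(I_j)\}\ge cn/\Lambda$. The correction has fibres of bounded size. By maximality of $\phi$, these paths have posterior probability $O(\Lambda/n)$.

At least half of the likelihood thus comes from paths that visit each state $K^*+j$ exactly on $I_j$. If $\theta_{K^*+j}$ were on the boundary of $\mathcal U_{I_j}$, moving it to $\hat\theta_{I_j}$ would multiply their weights by ten, which is impossible. Hence $\phi$ is a local maximum. ∎

**Proof of Lemma 5.** Choose $d+1$ points in a hyperplane, any $d$ of which are affinely independent. For $d=1$ the two points coincide. Take a small ball around each point.

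Assign to each ball and each $j\le r$ its own residue class of even times modulo $2r(d+1)$. Retain the times in $[2,n-1]$ at which the observation lies in the assigned ball. With probability tending to one, each class retains at least $cn$ times.

Condition on these sets and on the true hidden path. The retained observations are independent, with densities bounded above and below on their balls.

On the product of the balls, the determinant is affine in each point, with gradient bounded away from zero. Given all points but one, the event $\delta\le\varepsilon$ has probability at most $C\varepsilon$. Its unconditional probability is at least $c\varepsilon$, because the determinant vanishes at the centres.

Put $\varepsilon=xn^{-(d+1)}$ with $x\le\Lambda$. Let $Z_j$ count the tuples, with one retained time from each class assigned to $j$, for which $\delta\le\varepsilon$. The $Z_j$ are conditionally independent, and

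$$cx\le EZ_j\le Cx,\qquad\operatorname{Var}Z_j\le EZ_j+Cx^2/n .$$

So all $Z_j$ are positive with probability bounded below for fixed $x$, and with probability tending to one for $x=\Lambda$.

It remains to check the distances. Each counted tuple lies within $C\Lambda n^{-2}$ of the hyperplane through its first $d$ points. The expected number of counted tuples with another observation within $n^{-3/2}$ of that hyperplane is $O(\Lambda n^{-1/2})$. When there are none, all other observations have Mahalanobis distance at least $cn^{1/2}/\Lambda$. ∎

## Appendix C. Proof of Lemma 3

### C.1 Subsets of States and Their Time Scales

To handle periodicity, attach to the fitted chain a clock that advances by one modulo $N=K!$. The enlarged state space is $\mathcal X=\{1,\dots,K\}\times\mathbb Z_N$. Emissions ignore the second coordinate, which we call the *phase*.

For $S\subset\mathcal X$, let $M^S_{s,t}$ be the matrix of weights of paths that stay in $S$, endpoints included.

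Let $\tau(S)\in\{1,2,\dots,\infty\}$ be the least $u$ with the following property. For all $a,b\in S$, the chain started at $a$ stays in $S\setminus\{b\}$ at times $0,\dots,u$ with probability at most $1/2$.

If $2\le u\le\tau(S)$, there are $a\ne b$ such that the chain started at $a$ stays in $S\setminus\{b\}$ up to time $u-1$ with probability above $1/2$. Cut a path at its first visit to $a$, its next visit to $b$, its next visit to $a$, and so on. Each piece lies in $S\setminus\{a\}$ or in $S\setminus\{b\}$. The strong Markov property and Hoeffding's inequality give, for $J\ge4t/u$,

$$P_Q(\text{the chain stays in }S\text{ for }t\text{ steps and passes from }a\text{ to }b\text{ at least }J\text{ times})\le e^{-J/8}.\tag{9}$$

Following the use of exterior products in filtering (Atar and Zeitouni, 1997), we measure memory by $2\times2$ minors. With $M=M^S_{s,t}$, put

$$\omega^S_{s,t}=\max_{a,a'\text{ of equal phase}}\ \sum_{b<b'}|M(a,b)M(a',b')-M(a,b')M(a',b)|.$$

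**Lemma 6.** *There are $c,C>0$, depending only on $K$ and $\phi^*$, such that for every $Q$, all $\theta_1,\dots,\theta_K\in\Theta$, every $S$ and all $s,t\ge0$,*

$$E^*(\omega^S_{s,s+t})^{1/4}\le Ce^{-ct/\tau(S)}.$$

The proof is in Appendix D.

### C.2 Cells

Cholesky factorization with pivoting writes the squared Mahalanobis distance, after a permutation of coordinates, as

$$r_\theta(y)^2=\sum_{i=1}^d\sigma_i^{-2}\Big(y_i-\beta_{i0}-\sum_{1\le j<i}\beta_{ij}y_j\Big)^2.$$

On $\Theta(D)$ we have $|\beta_{ij}|\le C\Lambda$, $\sigma_i\le\Lambda$ and $\prod_i\sigma_i\ge e^{-D}$.

A *cell* fixes the permutation, an interval $[2^{k_i},2^{k_i+1})$ for each $\sigma_i$, and an interval of length $2^{k_i}$ for each $\beta_{ij}$. For given $(k_i)$, the number of cells is at most $\prod_i(C\Lambda/\sigma_i)^i\le\Lambda^Ce^{dD}$. Hence $\Lambda^Ce^{dD}$ cells cover $\Theta(D)$ when $D=O(\Lambda)$. Within a cell,

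$$r_\theta(y)\le2r_{\theta'}(y)+C\Lambda\qquad(|y|\le\Lambda).\tag{10}$$

Fix one cell for each state, leave $Q$ free, and take a net $\mathcal N$ of this set. It has $n^{O(1)}$ points. All estimates below are uniform in the choice of cells.

### C.3 Tame Functions

A *format* consists of a partition of $\mathcal N$ into $\Lambda^{O(1)}$ classes, a bounded number of real functions on $\mathcal N$ called features, and a degree $\Lambda^{O(1)}$. All three are deterministic. The functions that are, on each class, polynomials of at most that degree in the features form a linear space of dimension $\Lambda^{O(1)}$.

Call a family of random functions on $\mathcal N$ *tame* if:

- w.o.p. all its members are bounded by $\exp(\Lambda^{O(1)})$;
- for every $\alpha$ there is a format such that, w.o.p., each member is within $e^{-\Lambda^\alpha}$ of the associated space in the supremum norm.

The coefficients of the approximating polynomials may depend on the data. Three rules follow by combining formats.

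- Sums of $\exp(\Lambda^{O(1)})$ products, each of $\Lambda^{O(1)}$ members of a tame family, form a tame family.
- Different formulas may be used on $\Lambda^{O(1)}$ deterministic classes.
- A family satisfying the first requirement is tame if, for every $\alpha$, it is w.o.p. within $e^{-\Lambda^\alpha}$ of a tame family.

By (2), w.o.p. $\|M^S_{s,t}\|\le e^{\Lambda^2}$ throughout $\mathcal N$, for all $S$ and $s\le t\le n$.

The entries of $M_{t-1,t}$ are tame, with features $q_{kl}$, $\beta_{ij}$ and $1/\sigma_i$. Indeed, if $r_\theta(Y_t)>\Lambda^{\alpha+2}$ throughout a cell, approximate the entry by zero. Otherwise (10) bounds $r_\theta(Y_t)$ by $C\Lambda^{\alpha+2}$ throughout the cell, and a Taylor polynomial of the exponential suffices.

**Claim.** *For every $S$, the entries of $M^S_{s,t}$, $0\le s\le t\le n$, form a tame family.*

We first deduce Lemma 3. Let $V$ be a $k$-dimensional space of functions on a finite set. Choose $k$ points $\phi_i$ that maximize the absolute determinant of the evaluations of a basis. Cramer's rule gives

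$$\max|F|\le\sum_{i\le k}|F(\phi_i)|\qquad(F\in V).$$

This is the classical argument of Fekete and Auerbach. Apply it to approximations, within distance one, of the row sums of $M_{0,n}$. W.o.p., each row sum is bounded on $\mathcal N$ by $k+1$ plus the sum of its values at $k=\Lambda^{O(1)}$ deterministic points. Each of these values has mean one. Summing over rows and choices of cells, and multiplying by $e^2$, gives $U$.

### C.4 Proof of the Claim

We use induction on $|S|$. The empty set is trivial. Put $u=\min(\tau(S),n)$.

**Step 1: short intervals.** Let $t-s\le u\Lambda^6$. If $u=1$, multiply the one-step matrices.

Otherwise, split $\mathcal N$ according to the pair $(a,b)$ in (9). By (2) and (9), paths with more than $\Lambda^{\alpha+7}$ passages have weight at most $e^{-\Lambda^\alpha}$ w.o.p. The remaining weight is a sum, over the cutting times, of products of $\Lambda^{O(1)}$ entries of $M^{S\setminus\{a\}}$, $M^{S\setminus\{b\}}$ and one-step matrices. It is tame by induction.

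It remains to treat long intervals when $\tau(S)<n$.

**Step 2: reduction to scalars.** Put $L=N2^{\lceil\log_2u\rceil}\lceil\Lambda^5\rceil$, and split $\mathcal N$ according to $L$. Let $B_j$ be the $j$th block of $L$ observations. The matrix $M^S_{(j-1)L,jL}$ preserves the phase. Fix a phase and call its restriction $M_j$.

The $M_j$, and the matrices for incomplete blocks, are tame by Step 1. We need only treat products of consecutive $M_j$. Their pattern of zeros is deterministic, so we may assume $M_j\ne0$. Put

$$u_j=M_j\mathbf 1,\qquad v_j=\frac{\mathbf 1^\top M_j}{\mathbf 1^\top M_j\mathbf 1},\qquad G_j=v_{j-1}u_j .$$

The probability vector $v_j$ depends on the data only through $B_j$.

Each entry of $M_j-u_jv_j$ is a sum of minors divided by $\mathbf 1^\top M_j\mathbf 1$. Each minor is at most the square of that denominator. So the entry is at most $C(\omega^S_{(j-1)L,jL})^{1/2}$, and Lemma 6 gives, w.o.p.,

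$$\|M_j-u_jv_j\|\le e^{-\Lambda^4}.\tag{11}$$

The conditional mean of $G_j$ given the earlier blocks is at most one. Hence products of consecutive $G_j$ are at most $e^{\Lambda^2}$ w.o.p. Telescoping now gives

$$\|M_i\cdots M_j-u_iG_{i+1}\cdots G_jv_j\|\le e^{-\Lambda^3}.\tag{12}$$

**Step 3: the size of the scalars.** Let $p_v$ be the fitted subprobability density of a block, for paths that start from $v$ and stay in $S$. Define

$$H(v,\xi)=1-\int\sqrt{p_v\,p^*_\xi},\qquad H_j=H(v_{j-1},\xi_{(j-1)L}).$$

Write $E_j$ and $P_j$ for conditioning on the blocks before $j$. Then $E_j\sqrt{G_j}=1-H_j$. Since $E_jG_j\le1$, both $E_j(\sqrt{G_j}-1)^2$ and $|E_jG_j-1|$ are at most $2H_j$. For $x_j=(G_j-1)1\{1/2\le G_j\le2\}$, it follows that

$$P_j(G_j\notin[1/2,2])+|E_jx_j|+E_jx_j^2\le CH_j.\tag{13}$$

Under condition 1), the true filter forgets its initial law exponentially fast, uniformly in the data (Cappé et al., 2005, Chapter 4). So $\xi_{jL}$ is within $Ce^{-cL}$ of a function $\tilde\xi_j$ of $B_j$ alone. Thus $H_{j+1}$ is within $n^{-2}$ of $\tilde H(B_j)=H(v_j,\tilde\xi_j)$.

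Let $\eta=E^*\tilde H(B_1)$. By (1), $E_j\tilde H(B_j)\in[\eta/\chi,\chi\eta]$. The exponential supermartingale bounds for $[0,1]$-valued variables give, w.o.p. for every interval $I$ of blocks,

$$c\eta|I|-C\Lambda^2\le\sum_{j\in I}H_j\le C\eta|I|+C\Lambda^2.\tag{14}$$

Let $m$ be the least power of two that is at least $\min(n,1/\eta)$, and split $\mathcal N$ according to $m$.

The product $\prod\sqrt{G_j}\,e^{H_j}$ is a supermartingale. By (12) and (14), w.o.p. every product of $m\lceil\Lambda^3\rceil$ consecutive $M_j$ has norm at most $1/e$. Products longer than $m\Lambda^{\alpha+4}$ can therefore be approximated by zero. Shorter ones consist of $\Lambda^{O(1)}$ products of length at most $m$. It suffices to treat $|I|\le m$.

For such $I$, the same bounds together with (13) and (14) give, w.o.p.,

$$\#\{j\in I:G_j\notin[1/2,2]\}+\Big|\sum_{j\in I}x_j\Big|+\sum_{j\in I}x_j^2\le\Lambda^3.\tag{15}$$

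**Step 4: removing the division in $v_j$.** Some value of a block has $\tilde H\le\eta$. Hence there are deterministic probability vectors $v^\circ$ and $\xi^\circ$, depending on the parameter, with $H(v^\circ,\xi^\circ)\le\eta$. Add the coordinates of $v^\circ$ to the features.

Put $s_j=v^\circ M_j\mathbf 1$. Call block $j$ *exceptional* if $s_j\notin[1/(2\chi),2\chi]$. By (1) and the argument for (13), this has conditional probability at most $C\eta$. So w.o.p. $I$ contains at most $\Lambda^3$ exceptional blocks.

A truncated geometric series gives a polynomial $\psi$ of degree $\lceil\Lambda^5\rceil$ with $|\psi(s)-1/s|\le e^{-\Lambda^4}$ on $[1/(2\chi),2\chi]$. The quantities

$$\hat v_j=\psi(s_j)\,v^\circ M_j,\qquad\hat G_j=\hat v_{j-1}u_j,\qquad R_j=M_j-u_j\hat v_j$$

are tame. If $j$ is not exceptional, (11) gives $\|R_j\|\le e^{-\Lambda^3}$ and $|\hat G_{j+1}-G_{j+1}|\le e^{-\Lambda^3}$.

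**Step 5: two expansions.** Suppose a polynomial in $z$ is bounded by $\exp(\Lambda^{O(1)})$ on $|z|=2$. By Cauchy's estimate, its value at 1 is within $e^{-\Lambda^\alpha}$ of the sum of its first $\Lambda^{O(1)}$ coefficients.

Apply this first to $\prod_{j\in I}\{1+z(\hat G_j-1)\}$. Apart from $O(\Lambda^3)$ indices, $\hat G_j-1=x_j+O(n^{-2})$. The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and (15) bound the product of these factors by $e^{C\Lambda^3}$. Each remaining factor is at most $\exp(\Lambda^{O(1)})$.

The retained coefficients are elementary symmetric polynomials of degree $\Lambda^{O(1)}$ in tame functions. Hence $\prod_{j\in I}\hat G_j$ is tame.

Next consider $\prod_{j\in I}(u_j\hat v_j+zR_j)$, whose value at 1 is $\prod_{j\in I}M_j$. On a run of nonexceptional blocks, its factors are $M_j+(z-1)R_j$. Expanding in the $R_j$ bounds their product by

$$e^{\Lambda^2}(1+3e^{\Lambda^2-\Lambda^3})^n\le2e^{\Lambda^2}.$$

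There are at most $\Lambda^3$ exceptional blocks, so the whole product is at most $\exp(\Lambda^{O(1)})$.

The coefficient of $z^k$ is a sum of at most $n^k$ terms. Each is a product of $k$ matrices $R_j$ and at most $k+1$ matrices $u_i\hat G_{i+1}\cdots\hat G_j\hat v_j$. These are tame, so $\prod_{j\in I}M_j$ is tame. This proves the Claim and Lemma 3. ∎

## Appendix D. Uniform Forgetting

Ergodicity of the hidden chain does not by itself imply filter stability (Kaijser, 1975). Van Handel (2009) proves qualitative stability under nondegenerate observations. Lemma 6 requires a rate that survives as the fitted emissions degenerate. We obtain it by compactness. The key point is that a likelihood ratio which persists with positive probability persists with probability one.

We use the Remez inequality in the following form (Brudnyi and Ganzburg, 1973). If a quadratic polynomial is bounded by $M$ in absolute value on a fraction $\beta$ of a ball or interval, then it is bounded by $C(\beta,d)M$ on all of it.

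### D.1 A One-Step Inequality

**Lemma 7.** *Fix $c_0,w,\delta\in(0,1)$. There is $\varepsilon>0$ with the following property. Let $f$ be a mixture of the true emission densities with weights at least $1/\chi$. Let $g$ be a nonnegative combination of $K$ Gaussian densities with $g(y)\ge c_0e^{-|y|^2/c_0}$. Then*

$$\int_{g\le\varepsilon f}f\ \le\ \delta\int_{g/f\notin[w,1/w]}f .$$

*Proof.* Work on one ray from the origin, parametrized by $x=|y|^2$. The relevant measure has density $\varphi(x)=x^{d/2-1}f(x)$. For $x\ge x_0$, the derivatives of $\log f$ and $\log\varphi$ lie in $[-C,-c]$, uniformly in the ray and the weights.

Fix a large $R$. Let $x_1$ be the first point of the ray at which $g\le\varepsilon f$; if there is none, the ray contributes nothing to the left side. For small $\varepsilon$, the lower bound on $g$ forces $x_1\ge x_0+2R$.

We claim that $g/f\notin[w,1/w]$ on at least half of $[x_1-R,x_1-R/2]$. Otherwise one summand $g_k$ lies between $wf/K$ and $f/w$ on a subset of length at least $R/(4K)$. On that subset,

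$$|\log g_k-\log f(x_1)|\le CR+\log(K/w).$$

The function $\log g_k$ is quadratic in $\sqrt x$. The Remez inequality on $[\sqrt{x_1-R},\sqrt{x_1}]$ bounds $g_k(x_1)/f(x_1)$ below by a positive constant independent of $\varepsilon$. This is a contradiction for small $\varepsilon$.

The ray therefore contributes at least $(R/4)e^{cR/2}\varphi(x_1)$ to the integral on the right. It contributes at most $C\varphi(x_1)$ to the integral on the left. Take $R$ large. ∎

### D.2 A Zero–One Law

In the rest of the appendix we consider a sequence of fitted parameters, with the index suppressed. Times may depend on the index. Limits are taken along a fixed nonprincipal ultrafilter, so every bounded sequence converges.

A sequence of nonnegative random variables is *null* if it tends to zero in probability. Otherwise it is *visible*, which means that $\lim P^*(Z\ge c)>0$ for some $c>0$. A visible sum of boundedly many terms has a visible term. In a visible product of tight factors, every factor is visible.

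We also use a consequence of (1). Given $\mathcal F_s$, where $s$ may be a stopping time, the law of the future data is within a factor $\chi$ of the stationary law. The denominators of the path weights are also within a factor $\chi$ of their stationary versions. So visibility of a product of weights is invariant under time shifts, and a product of visible weights over consecutive time intervals is visible.

For a fixed set of states, write $h_{s,t}=M_{s,t}\mathbf 1$ and $h_t=h_{0,t}$. Each $h_t(a)$ is a nonnegative supermartingale. It is visible exactly when $\lim E^*h_t(a)^{1/2}>0$. Moreover, for $t'\ge t$,

$$P^*(h_t(a)<\varepsilon,\ h_{t'}(a)\ge\sqrt\varepsilon)\le\sqrt\varepsilon .$$

Hence visibility of $h_t(a)$, or of $h_t(a)h_t(a')$, passes to shorter horizons.

Call a state *regular* if its emission parameter converges in $\Theta$. If $f_\theta(Y_1)$ is visible, the state is regular. Indeed, $c\le f_\theta\le C$ then holds on a subset of a fixed ball with measure bounded below. By the Remez inequality, the quadratic $\log f_\theta$ has bounded coefficients. By Fatou's lemma its limit has an integrable exponential, so the limiting quadratic part is negative definite.

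**Lemma 8.** *Let $F\subset\mathcal X$, let $x\in F$, and let $\tau$ be a sequence of positive integers. If $h^F_{A\tau}(x)$ is visible for every fixed integer $A$, then $1/h^F_t(x)$ is tight whenever $t=O(\tau)$.*

*Proof.* All paths are restricted to $F$. Let $\mathcal G$ be the set of states $a$ for which $h_{A\tau}(a)$ is visible for every $A$. Choose $T=A_0\tau\ge t$ such that $h_T(a)$ is null for all $a\notin\mathcal G$.

Put $Z_s=\sum_{a\in\mathcal G}M_{0,s}(x,a)$, so that $Z_0=1$ and $Z_s\le h_s(x)$. For $w<1$, let $\zeta_w$ be the first time at which $Z_s<w$. Set

$$\beta(w)=\lim P^*(\zeta_w\le T),\qquad\beta_0=\lim_{w\downarrow0}\beta(w).$$

It suffices to prove $\beta_0=0$.

*Recovery after a fall is unlikely.* At time $\zeta_w\le T$, the weight outside $\mathcal G$ makes a null contribution to $h_{2T}(x)$. The weight inside $\mathcal G$ contributes at most $w$ in conditional mean. Thus, for $\lambda>0$,

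$$\lim P^*(\zeta_w\le T,\ h_{2T}(x)\ge\lambda)\le2w/\lambda.\tag{16}$$

*A fall does not overshoot.* For $a\in\mathcal G$, expand the visible variable $h_{T+1}(a)$ over the first step. This gives a regular $b\in\mathcal G$ with $\lim q_{ab}>0$.

Whenever $Z_s\ge w$, we can therefore write $Z_{s+1}=g(Y_{s+1})/f(Y_{s+1})$. Here $f$ is the true predictive density, and the $\mathcal F_s$-measurable function $g$ satisfies the hypothesis of Lemma 7 with a constant $c_0(w)$.

Sum Lemma 7 over the times before $Z$ first leaves $[w,1/w]$. The probability of leaving by a jump to a value at most $\varepsilon$ is then at most $\delta$. The probability of leaving upwards is at most $w$, by the maximal inequality for $h_s(x)$. Taking $\delta=w$, we obtain $\varepsilon=\varepsilon(w)>0$ with

$$\lim P^*(\zeta_w\le T,\ Z_{\zeta_w}>\varepsilon)\ge\beta(w)-2w .$$

*Conclusion.* For $a\in\mathcal G$, the expectations $E^*h_s(a)^{1/2}$ are bounded below uniformly in $s\le2T$. By the Paley–Zygmund inequality and (1), there is $c_1>0$, independent of $w$, such that

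$$\lim P^*(\zeta_w\le T,\ h_{2T}(x)\ge c_1\varepsilon)\ge c_1\{\beta(w)-2w\}.$$

For $w'<w$, (16) bounds the left side by $\beta(w)-\beta(w')+2w'/(c_1\varepsilon)$. Let $w'\downarrow0$ and then $w\downarrow0$. This gives $c_1\beta_0\le0$. ∎

### D.3 Proof of Lemma 6

We use induction on $|S|$ and omit the superscript $S$. For $|S|\le1$ all minors vanish. We may assume $\tau=\tau(S)<\infty$.

By the Cauchy–Binet formula, $\omega_{s,u}\le\omega_{s,t}\omega_{t,u}$. By (1),

$$E^*[\omega_{s,s+t}^{1/4}\mid\mathcal F_s]\le\chi^2E^*\omega_{0,t}^{1/4}.$$

Also $\omega_{s,t}^{1/4}\le\|M_{s,t}\|^{1/2}$ is bounded in $L^2$. It therefore suffices to find a constant $A$ such that every parameter has some $t\le A\tau$ with $E^*\omega_{0,t}^{1/4}\le1/(2\chi^2)$.

Suppose there is none. Take a sequence whose $i$th parameter violates this inequality for all $t\le i\tau$.

Among the numbers $T=2\cdot4^j\lceil\sqrt i\,\rceil\tau$, $0\le j\le|S|$, choose one for which $h_{T/2}$ and $h_{2T}$ have the same visible coordinates. Call these states *viable*. We have $T/\tau\to\infty$, and $\omega_{0,2T}$ is visible.

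We prove the following merging property below.

> **(M)** If $b,b'$ have equal phase and $h_T(b)h_T(b')$ is visible, then $M_{0,L}(b,l)M_{0,L}(b',l)$ is visible for some viable $l$ and some $L=O(\tau)$.

**Property (M) gives a contradiction.** Choose $a,a'$ of equal phase whose minors at time $2T$ are visible. Pairs of paths that meet cancel from each minor, by exchanging their tails (Karlin and McGregor, 1959). So the pairs from $(a,a')$ that do not meet by time $2T$ have visible total weight.

Let $A\tau$ bound the finitely many lengths $L$ in (M). The interval $[0,T]$ contains a diverging number of disjoint windows of length $A\tau$. The total weight $h_{2T}(a)h_{2T}(a')$ of all pairs is tight. By averaging, there is a deterministic window $(t,t+A\tau]$ for which the pairs that first meet in it have null weight.

Let $U_t(b,b')$ be the weight of the pairs that reach $(b,b')$ at time $t$ without meeting. For some $(b,b')$, the product $U_t(b,b')h_{t,2T}(b)h_{t,2T}(b')$ is visible. Hence (M) applies to $(b,b')$, and

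$$U_t(b,b')\,M_{t,t+L}(b,l)M_{t,t+L}(b',l)\,h_{t+L,2T}(l)^2$$

is visible. But this is the weight of a set of pairs that first meet in the window, a contradiction.

**Proof of (M) when $\tau$ is bounded.** Let $Q_\infty$ be the limit of $Q$. Since $b$ is viable, the limiting chain started at $b$ stays in $S$ forever with positive probability. So $S$ contains a closed irreducible class. By the definition of $\tau$, this class is all of $S$.

Every state of $S$ is regular. Otherwise, paths of length $j\tau+1$ that visit a given nonregular state at a positive time have null weight, and the other paths have probability at most $2^{-j}$. For large $j$ this contradicts the viability of $b$.

The corresponding class of the chain without the clock has a period dividing $N$. Hence, for a large fixed multiple $L$ of $N$, the limiting chain can move from each of $b,b'$ to $b$ in $L$ steps. Both weights have almost surely positive limits, so (M) holds with $l=b$.

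**Proof of (M) when $\tau\to\infty$.** Call $F\subset S$ *fast* if $\tau(F)/\tau\to0$. Fast sets are proper subsets of $S$.

*First we bring one path into a fast set in which it persists.* Apply (9) recursively to the subsets that are not fast. For every $\varepsilon>0$ there is a fixed $J$ such that, apart from paths of probability $\varepsilon$, a path in $S$ on $[0,\tau]$ consists of at most $J$ pieces, each inside a fast set.

Take a grid of spacing $\lfloor\tau/\{2J(|S|+1)\}\rfloor$. The longest piece occupies the same state at two grid times.

By (2), discarding the exceptional paths from $b$ leaves $h_T(b)h_T(b')$ visible when $\varepsilon$ is small. There are boundedly many choices of grid times, states and sets. So we obtain deterministic times $t_1<t_2\le\tau$ with $t_2-t_1\ge c\tau$, a fast set $F$, and states $x,x'$ such that

$$M_{0,t_1}(b,x)M_{0,t_1}(b',x'),\qquad M^F_{t_1,t_2}(x,x),\qquad h_{t_1,T}(x')\tag{17}$$

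are all visible. The states $x,x'$ have equal phase, and $x'$ is viable.

Repeating the loop at $x$ shows that $h^F_{A\tau}(x)$ is visible for every $A$. By Lemma 8, $1/h_t^F(x)$ is tight for $t=O(\tau)$.

*Next we bring the other path into the same set.* By (2), the chain started at $x$ stays in $F$ for $2\tau$ steps with probability at least $c$. From any state, the chain reaches $x$ or leaves $S$ within $\tau$ steps with probability at least $1/2$.

So, for large fixed $J'$ and apart from paths of arbitrarily small probability, a path that stays in $S$ spends a whole interval $[j\tau,(j+1)\tau]$, $j\le J'$, in $F$. Apply this to the visible variable $h_T(x')$. There are a deterministic $t=O(\tau)$, a state $k$ and a viable state $l$ such that

$$Z=M_{0,t}(x',k)\,R(k,l)\ \text{ is visible},\qquad\text{where }R=M^F_{t,t+\tau}.$$

*Finally the two paths merge.* Let $W=M^F_{0,t}(x,\cdot)$, which is supported on the phase of $k$. Since $F$ is fast, the induction hypothesis shows that $\omega^F_{t,t+\tau}$ is null. Hence

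$$(WR)(l)\,(R\mathbf 1)(k)=R(k,l)\,h^F_{t+\tau}(x)+o_P(1).$$

Multiply by the tight variable $M_{0,t}(x',k)Z$. The right side becomes $Z^2h^F_{t+\tau}(x)+o_P(1)$, which is visible because $1/h^F_{t+\tau}(x)$ is tight.

It follows that $(WR)(l)Z$ is visible, and so is the larger variable $M_{0,t+\tau}(x,l)M_{0,t+\tau}(x',l)$. Concatenating with the first variable in (17) proves (M), and with it Lemma 6. ∎
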